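\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CVaR}{\mathrm{CVaR}_\alpha}
\newcommand{\VaR}{\mathrm{VaR}_\alpha}
\newcommand{\OM}{\mathrm{OPT}_{\mathcal M}}
\newcommand{\OH}{\mathrm{OPT}_{\mathcal{HD}}}
\newcommand{\g}{\tilde g}
\newcommand{\one}{\mathbf 1}

\title{Exact Approximation Thresholds for Markovian CVaR Optimization\\ in Finite-Horizon MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods for Conditional Value-at-Risk (CVaR) usually search over Markovian policies. We determine how well this search can be done in polynomial time, for finite-horizon tabular MDPs with nonnegative costs and a fixed risk level $\alpha$. Judge a policy by its worst CVaR over a given set of start states, and let $\rho(\alpha)$ be the supremum, over MDPs, of the ratio between the best Markovian value and the best history-dependent value. Approximating the best Markovian policy within any factor below $\rho(\alpha)$ is NP-hard, even when that policy is optimal among all policies. Every factor above $\rho(\alpha)$ is attained by distributional dynamic programming that is greedy for one fixed convex functional. With a single start state, the corresponding ratio is the exact threshold for estimating the optimal value and a lower bound for finding a policy. Both ratios are $(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$ as $\alpha\to0$. For Value-at-Risk, no constant factor is attainable unless $\mathrm P=\mathrm{NP}$.
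\end{abstract}

\section{Introduction}
Risk-averse reinforcement learning (RL) often replaces the mean of the total cost by its Conditional Value-at-Risk (CVaR), the average over the worst $\alpha$ fraction of episodes. A CVaR-optimal policy generally has to remember the cost incurred so far \citep{bauerle}. Many practical methods nevertheless train a Markovian policy, which sees only the current state \citep{tamar,greenberg}.

\citet{luo} accelerate this search with a quantile critic. They show that a unique Markovian policy that is optimal for Value-at-Risk (VaR) can be recovered from its own quantile function, and they ask whether their updates find it from an arbitrary starting point. Behind this is a question about all such methods. How close to the best Markovian policy can an efficient algorithm get, and is a distributional critic enough to get there?

This work answers both questions in the worst case, for finite-horizon tabular MDPs with nonnegative costs, a fixed $\alpha$, and a guarantee required from every state in a given start set. The answer is one number, the \emph{price of forgetting} $\rho(\alpha)$: the worst-case factor by which Markovian policies fall behind history-dependent ones. Its definition involves no computation. We prove that it is exactly the threshold between polynomial time and NP-hardness for approximating the best \emph{Markovian} policy.

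We first turn any gap between the two policy classes into a hardness result with the same gap. The reduction stores the history in the state in encrypted form, and the policy can decrypt it only if a given formula is satisfiable. We then prove a converse: whatever ratio Markovian policies guarantee in all MDPs, one greedy rule applied to a distributional critic guarantees it up to an arbitrarily small loss, at every horizon. Finally, we treat a single start state. There we obtain the exact threshold for estimating the optimal value, and the threshold for finding a policy up to a factor $1+o(1)$ as $\alpha\to0$.

\section{Background}
\subsection{VaR and CVaR}
We use costs, that is, negated rewards, and fix a rational $\alpha\in(0,1)$ throughout. For a finitely supported random cost $\g\ge0$, let $\VaR[\g]:=\min\{z:\PP[\g>z]\le\alpha\}$ and \citep{rockafellar}
\begin{equation}\label{eq:cvar}
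\CVaR[\g]:=\min_{z\ge0}\ z+\tfrac1\alpha\E[(\g-z)^+].
\end{equation}
The minimum is attained at $z=\VaR[\g]$, which is an integer if $\g$ is integer valued. We have $\E[\g]\le\CVaR[\g]\le\E[\g]/\alpha$, and CVaR is $(1/\alpha)$-Lipschitz in $L^1$.

\subsection{CVaR Optimization in RL}
An MDP has finitely many states and actions and a nonempty set $\mathcal S_0$ of start states. Each nonterminal state and action determine a finitely supported law of a pair $(\tilde c,\tilde s')$, a nonnegative cost and a next state. All data are rational and listed explicitly. The transition graph is acyclic, and $\g$ is the total cost until a terminal state is reached. A finite-horizon problem has this form once time is included in the state. Conversely, zero-cost waiting states with a single action make every acyclic MDP \emph{layered}: all episodes have the same length, and each state occurs at only one time.

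Let $\Pi_{\mathcal{HD}}$ and $\Pi_{\mathcal M}$ be the history-dependent and the Markovian policies. Both may randomize. The function $W_y(s):=\min_{\pi\in\Pi_{\mathcal{HD}}}\E^\pi[(\g-y)^+\mid s]$ equals $(-y)^+$ at terminal states and satisfies \citep{bauerle}
\begin{equation}\label{eq:W}
W_y(s)=\min_a\E[W_{y-\tilde c}(\tilde s')\mid s,a],\qquad W_{-j}=W_0+j\quad(j\ge0).
\end{equation}
The optimal CVaR from $s$ is $v^*(s):=\min_{y\ge0}\,y+W_y(s)/\alpha$. A deterministic history-dependent policy attains it.

\paragraph{Limitations of Markovian policies.}
A Markovian policy does not observe the argument $y$ in Eq.~\ref{eq:W}, so it faces a partially observed problem. Optimizing memoryless policies in general POMDPs is hard, even approximately \citep{littman,lusena,vlassis}. Here, however, the only hidden variable is a running sum that does not affect the dynamics. \citet{mannor} proved NP-hardness for exact mean-variance optimization, including over policies that ignore this sum. Exact quantile problems with costs written in binary are also hard \citep{haase,alipour}. None of these results gives an approximation threshold for CVaR.

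A common way to produce a Markovian policy is to act greedily for a risk functional of a distributional critic \citep{dabney}. Greediness for CVaR need not optimize CVaR \citep{lim}. Among Wasserstein-continuous functionals, greedy distributional planning is exact essentially only for the mean and for exponential utilities \citep{marthe}. We show that, as an approximation method, it has the best worst-case ratio possible.

The pattern of our result, in which the gap of a relaxation equals the approximation threshold, follows \citet{raghavendra} and \citet{rs}. Their results concern constraint satisfaction, and the hardness assumes the Unique Games Conjecture. Our proofs are different and need only $\mathrm P\ne\mathrm{NP}$.

\section{The Approximation Threshold}
We consider the objective
\[
J(\pi):=\max_{s\in\mathcal S_0}\CVaR^\pi[\g\mid s],\qquad
\OM:=\min_{\pi\in\Pi_{\mathcal M}}J(\pi),\qquad
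\OH:=\min_{\pi\in\Pi_{\mathcal{HD}}}J(\pi)=\max_{s\in\mathcal S_0}v^*(s).
\]
An initial distribution, as in \citet{luo}, is the case of one start state whose first transition draws from that distribution. Define
\[
\rho(\alpha):=\sup\ \OM/\OH
\]
over all MDPs with $\OH>0$. Define $\rho_1(\alpha)$ in the same way over MDPs with one start state. A risk-neutral optimal policy is Markovian, so $1\le\rho_1(\alpha)\le\rho(\alpha)\le1/\alpha$, and $\OM=0$ whenever $\OH=0$.

\begin{theorem}\label{thm:main}
Fix a rational $\alpha\in(0,1)$ and $r\ge1$, and consider finite acyclic MDPs with nonnegative costs.
\begin{enumerate}
\item[(a)] If $r>\rho(\alpha)$, a polynomial-time algorithm returns a deterministic $\pi\in\Pi_{\mathcal M}$ with $J(\pi)\le r\,\OH\le r\,\OM$. It uses a linear number of arithmetic operations, with a constant depending on $\alpha$ and $r$.
\item[(b)] If $r<\rho(\alpha)$, finding $\pi\in\Pi_{\mathcal M}$ with $J(\pi)\le r\,\OM$ is NP-hard. This holds under the promise that a deterministic Markovian policy is optimal in $\Pi_{\mathcal{HD}}$, and with the horizon, the number of actions and the set of costs depending only on $\alpha$ and $r$.
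\item[(c)] With one start state, (b) holds for $r<\rho_1(\alpha)$. Computing a number in $[\OM,\,r\,\OM]$ is then NP-hard for $r<\rho_1(\alpha)$ and takes polynomial time for $r>\rho_1(\alpha)$.
\end{enumerate}
\end{theorem}

\subsection{Hiding Memory in the State}
The hardness results come from a statement about laws that does not involve a risk measure. Two policies \emph{match} if they give the same law of $\g$ from every start state. They \emph{$\delta$-match} if these laws are within $\delta$ in total variation.

\begin{theorem}\label{thm:hide}
Fix an MDP $M$ and $\delta>0$. There is a polynomial-time map from 3-CNF formulas to layered MDPs $M'$ with the same start states as $M$ such that:
\begin{enumerate}
\item[(i)] every policy of $M'$ matches a history-dependent policy of $M$;
\item[(ii)] if the formula is satisfiable, every history-dependent policy of $M$ matches a Markovian policy of $M'$, which is deterministic if the former is;
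\item[(iii)] if it is unsatisfiable, every Markovian policy of $M'$ $\delta$-matches a Markovian policy of $M$.
\end{enumerate}
The horizon, the number of actions and the set of costs of $M'$ depend only on $M$ and $\delta$.
\end{theorem}

In $M'$ the policy may send a message to its next time step. The environment appends the realized cost and encrypts the result. The key comes from the label that the policy assigns to one end of a random edge in a Label Cover instance, and the next state shows only the other end. A satisfying labeling recovers the key, which gives perfect recall. If all labelings are poor, the key is unpredictable and the ciphertext is almost pure noise. The proof is in Appendix~\ref{app:hide}.

\textbf{Remark}. The model $M'$ is explicit and can be simulated. The hardness therefore also applies to randomized learning algorithms that run in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.

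\subsection{Reducing to Greedy Policies}
Write $\rho=\rho(\alpha)$, and suppose for now that costs are integers. Fix an integer $K\ge2$, and let $R:=\lfloor\rho K\rfloor$ and $d:=R+1$. The \emph{critic} of a Markovian policy is the vector $x(s)\in\R^d_+$ with entries $x_z(s):=\E[(\g-z)^+\mid s]$ for $z=0,\dots,R$. Adding a cost $c$ acts on critics by the nondecreasing map
\[
(S_cx)_z:=x_{z-c}\quad(z\ge c),\qquad (S_cx)_z:=x_0+c-z\quad(z<c).
\]
Given $\psi:\R^d_+\to\R$, a \emph{$\psi$-greedy} policy is built backward from $x=0$ at terminal states by
\begin{equation}\label{eq:greedy}
x(s,a):=\E[S_{\tilde c}\,x(\tilde s')\mid s,a],\qquad \pi(s)\in\arg\min_a\psi(x(s,a)),\qquad x(s):=x(s,\pi(s)).
\end{equation}

\begin{theorem}\label{thm:greedy}
For every $\alpha$ and $K$ there is a function $\psi(x)=\max_{i\le I}(\langle w_i,x\rangle-b_i)$, with finitely many rational $w_i\ge0$ and $b_i$, that has the following property. In every finite acyclic MDP with nonnegative integer costs, every $\psi$-greedy policy satisfies $\CVaR[\g\mid s]\le\rho K$ at every state $s$ with $v^*(s)\le K-1$.
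\end{theorem}

Thus $\psi$ is the largest of finitely many expected convex disutilities of the future cost. It depends on neither the MDP nor the horizon.

To find $\psi$, we place all MDPs inside one. Let $\mathcal T$ be the smallest set that contains a terminal symbol and every finite nonempty list of finitely supported rational laws on $\{0,1,\dots\}\times\mathcal T$. We view each list as a state and its entries as actions. Every state has finitely many descendants.

Any finite set of states with $v^*\le K$, together with its descendants, is an MDP. By the definition of $\rho$, some Markovian policy has CVaR at most $\rho K$ from all of these states. The Markovian policies of $\mathcal T$ form a compact product of simplices, and each such constraint is closed. Hence one Markovian policy $\sigma$ satisfies
\begin{equation}\label{eq:sigma}
v^*(T)\le K\ \Longrightarrow\ \CVaR^\sigma[\g\mid T]\le\rho K\qquad\text{for all }T\in\mathcal T.
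\end{equation}
Let $x^\sigma$ be its critic. For $x\in\R^d$ and integers $y\le K$, define
\[
\Phi_y(x):=\inf\{W_y(T):T\in\mathcal T,\ x^\sigma(T)\ge x\},\qquad \Phi:=(\Phi_0,\dots,\Phi_K).
\]
Vector inequalities and minima are coordinatewise. The number $\Phi_y(x)$ is the best that memory can achieve in a state where $\sigma$ does no better than $x$.

\begin{proposition}\label{prop:phi}
For $0\le y\le K$, the following hold.
\begin{enumerate}
\item[(i)] $\Phi_y$ is convex and nondecreasing, $\Phi_y(0)=0$, and $0\le\Phi_y(x)\le\|x\|_\infty+d$.
\item[(ii)] $\Phi_y(S_cx)\le\Phi_{y-c}(x)$ and $\Phi_{-c}=\Phi_0+c$ for integers $c\ge0$.
\item[(iii)] $\|x\|_\infty\le\rho K\big(2+(\Phi_y(x)+K)/\alpha\big)$ for $x\ge0$.
\item[(iv)] If $y+\Phi_y(x)/\alpha<K$, then $z+x_z/\alpha\le\rho K$ for some $z\in\{0,\dots,R\}$.
\item[(v)] Every segment $[x,x']$ contains a point $x''$ with $\Phi(x'')\le\min(\Phi(x),\Phi(x'))$.
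\end{enumerate}
\end{proposition}

Different values of $y$ stand for different past costs, and one expects them to rank critics differently. Property (v) forces a single ranking.

\begin{proposition}\label{prop:chain}
For all $x,x'\in\R^d$, either $\Phi(x)\le\Phi(x')$ or $\Phi(x')\le\Phi(x)$.
\end{proposition}

\begin{proof}
Suppose that $\Phi_i(x)<\Phi_i(x')$ and $\Phi_j(x)>\Phi_j(x')$. Let $F(\lambda,t)$ and $G(\lambda,t)$ be the values of $\Phi_i$ and $\Phi_j$ at $x+\lambda(x'-x)+t\one$. Both are convex on $\R^2$ and nondecreasing in $t$. Fix $\ell$ with $\Phi_i(x)<\ell<\Phi_i(x')$, and put $h(\lambda):=\sup\{t:F(\lambda,t)\le\ell\}$.

For fixed $\lambda$, the argument lies below $x$ when $t$ is very negative and above $x'$ when $t$ is large. So $h$ is finite. By convexity, $h$ is concave, $F=\ell$ on its graph, and $F<\ell$ strictly below its graph. Also $h(0)>0>h(1)$. The locally Lipschitz function $\Gamma(\lambda):=G(\lambda,h(\lambda))$ therefore satisfies
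\[
\Gamma(0)\ge\Phi_j(x)>\Phi_j(x')\ge\Gamma(1).
\]

Let $p$ be a point of the graph where $h$ is differentiable. We claim that $G\ge G(p)$ on the tangent line at $p$. Otherwise, by continuity, some $q$ strictly above that line has $G(q)<G(p)$. For small $\tau>0$, the point $p':=p-\tau(q-p)$ lies strictly below the graph, so $F(p')<F(p)$. Property (v) gives $p''\in[p',q]$ with $F(p'')<F(p)$ and $G(p'')<G(p)$. But $p$ lies between $p'$ and $p''$ or between $p''$ and $q$. This contradicts the convexity of $F$ or of $G$.

The claim gives $\Gamma(\lambda+\tau)\ge\Gamma(\lambda)-o(|\tau|)$ for both signs of $\tau$, wherever $h$ is differentiable. Hence $\Gamma'=0$ almost everywhere. So $\Gamma$ is constant, a contradiction.
\end{proof}

It remains to describe this ranking by finitely many numbers. Approximating each $\Phi_y$ separately would lose a little at every step, and the loss would grow with the horizon. Instead, a theorem of \citet{debreu} lets us write $\Phi_y=g_y\circ\phi$ with all $g_y$ and $\phi$ convex, and we approximate only $\phi$. Choices and averages then cause no error. Error arises only when a positive cost lowers a positive $y$, which happens at most $K$ times. Appendix~\ref{app:greedy} gives the details.

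\subsection{Matching the Two Bounds}
General costs are handled by randomized rounding. Let $M^\eta$ be $M$ with each cost rounded, independently and without bias, to one of its two neighboring multiples of $\eta$.

\begin{lemma}\label{lem:round}
If one of $M$ and $M^\eta$ has $\OH=V$, then the other has $\OH\le V+\sqrt{\eta V}/\alpha$. The value $J(\pi)$ of a Markovian policy is no larger in $M$ than in $M^\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose a rational $\epsilon>0$ and an integer $K\ge2$ with
\begin{equation}\label{eq:par}
\rho(1+\epsilon)^2K/(K-1)\le r,\qquad \sqrt{(1+\epsilon)/(K-1)}\le\alpha\epsilon.
\end{equation}
Compute $m:=\max_{s\in\mathcal S_0}W_0(s)$. If $m=0$, return a risk-neutral optimal policy. Otherwise $m\le\OH\le m/\alpha$, both in $M$ and in every $M^\eta$.

For $\eta_0:=\epsilon^2\alpha^3m/4$, Lemma~\ref{lem:round} shows that the optima of $M$ and $M^{\eta_0}$ differ by at most $\epsilon m/2$. Eq.~\ref{eq:W} computes the latter from the constantly many multiples of $\eta_0$ in $[0,m/\alpha]$. Adding $\epsilon m/2$ gives a number $B$ with $\OH\le B\le(1+\epsilon)\OH$.

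Let $\eta:=(1+\epsilon)B/(K-1)$. By Lemma~\ref{lem:round} and Eq.~\ref{eq:par}, the history-dependent optimum of $M^\eta$ is at most $(1+\epsilon)B=(K-1)\eta$. Apply Theorem~\ref{thm:greedy} in units of $\eta$. The greedy policy has $J(\pi)\le\rho K\eta\le r\,\OH$ in $M^\eta$, and hence in $M$. Each backward pass takes linearly many operations on rationals of polynomial length.

(b) Fix $M$ with $V:=\OH(M)>0$ and $\OM(M)>rV$. Total costs in $M$ are bounded. So for small $\delta$, every policy that $\delta$-matches a Markovian policy of $M$ has $J>rV$. Apply Theorem~\ref{thm:hide}. If the formula is satisfiable, $\OM(M')=\OH(M')=V$ and the promise holds. If not, $\OM(M')>rV$. The total cost takes constantly many values, so $J(\pi)$ can be evaluated in polynomial time. We run the supposed algorithm for its time bound and test whether its output has $J\le rV$. This decides satisfiability.

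(c) The same reduction preserves a single start state, and an estimate in $[\OM,r\,\OM]$ also separates its two cases. For $r>\rho_1(\alpha)$, choose rationals $r'\ge\rho_1(\alpha)$ and $\epsilon>0$ with $r'(1+\epsilon)\le r$, and output $r'B$.
\end{proof}

\section{The Size of the Threshold}
Theorem~\ref{thm:main} does not require the value of $\rho(\alpha)$. The following estimates show that the threshold is nontrivial, and that the number of start states does not affect its leading term.

\begin{proposition}\label{prop:size}
For every $\alpha$, $\rho_1(\alpha)>1$. As $\alpha\to0$, both $\rho_1(\alpha)$ and $\rho(\alpha)$ equal $(1+o(1))\log(1/\alpha)/\log\log(1/\alpha)$.
\end{proposition}

The lower bound uses an insurance domain. The agent meets a geometric number of hazards. At each one it either pays a unit premium or accepts a small chance of a large loss. With memory, it insures only the first hazard, because later ones are rare. The states are arranged so that a Markovian policy cannot tell which hazard is the first. The same domain shows that VaR, the auxiliary objective of \citet{luo}, is harder to approximate than CVaR in the Markovian class.

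\begin{proposition}\label{prop:var}
For every $\alpha$ and every constant $r\ge1$, it is NP-hard to find a Markovian policy whose $\VaR$ is within a factor $r$ of the best Markovian one. This holds with one start state, under the promise that a deterministic Markovian policy is VaR-optimal in $\Pi_{\mathcal{HD}}$.
\end{proposition}

\section{Conclusion and Future Work}
For finite-horizon MDPs with nonnegative costs and a set of start states, the approximation threshold of Markovian CVaR optimization is the price of forgetting. Knowing that a Markovian policy is globally optimal does not lower this threshold. A distributional critic of constant size comes arbitrarily close to it in one greedy pass. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time method has a worst-case ratio below it.

\textbf{Limitations and future work}. The functional $\psi$ comes from a compactness argument, and we give no bound on its number of pieces. With one start state and a fixed $\alpha$, the threshold for finding a policy lies in $[\rho_1(\alpha),\rho(\alpha)]$, and we do not know whether the endpoints coincide. Our hardness results concern running time and do not assume a unique optimal policy. They therefore do not decide the asymptotic convergence of the updates of \citet{luo}. Extending Theorem~\ref{thm:greedy} to stationary policies in MDPs with cycles is also left open.

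\section*{Impact Statement}
This is a theoretical study. Its lower bounds are worst-case statements and do not predict performance on a particular task.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hide}}\label{app:hide}
A Label Cover instance is a bipartite multigraph $(U,V,E)$ with alphabets $\Sigma,\Sigma'$ and a map $p_e:\Sigma\to\Sigma'$ for each edge. A labeling $\ell$ of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies $e=(u,v)$ if $p_e(\ell(u))=\ell(v)$.

\begin{theorem}[\citealp{almss,as,raz}]
For every $\xi>0$ there are finite alphabets and a polynomial-time map from 3-CNF formulas to Label Cover instances over them with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\xi$ of the edges.
\end{theorem}

\textbf{Construction.} Make $M$ layered, with horizon $H$. By duplicating actions, give all nonterminal states the same action set $\mathcal A$. A \emph{message} is a partial history $(s_0,a_0,c_0,\dots,s_t,a_t)$ of $M$. Identify the finite set of pairs (message, cost) with $\mathbb Z_q$, and let $Q$ be the number of pairs (action, message). Both $q$ and $Q$ depend only on $M$. Choose an integer $N$ and $\xi>0$ such that
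\[
\delta':=\sqrt{\log Q/(2N)}+\tfrac12\sqrt{qQ\xi}\ \le\ \delta/H,
\]
and take the Label Cover instance for this $\xi$. Random vertices are drawn from the marginals of a uniform edge.

A \emph{tag} is a triple $\zeta=(v,f,b)$ with $v\in V$, $f:\Sigma'\to\mathbb Z_q$ and $b\in\mathbb Z_q$. Let $\nu$ be the law under which $v$ is a random vertex, $f$ and $b$ are uniform, and all three are independent. The states of $M'$ are the start states of $M$ and the triples $(s,\zeta,\mathbf u)$ with $\mathbf u\in U^N$. Such a triple is terminal when $s$ is. A start state $s$ moves at zero cost to $(s,\zeta,\mathbf u)$, where $\zeta\sim\nu$ and $\mathbf u$ consists of $N$ independent random vertices.

An action at $(s,\zeta,\mathbf u)$ consists of $a\in\mathcal A$, a message $m$, and labels $\ell_1,\dots,\ell_N\in\Sigma$. The environment responds as follows.
\begin{enumerate}
\item It draws $(c,s')$ from $M$ at $(s,a)$ and charges $c$.
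\item It draws a uniform $j\in\{1,\dots,N\}$ and a uniform edge $e=(u_j,v')$ at $u_j$. The \emph{key} is $\kappa:=p_e(\ell_j)$.
\item It draws a uniform function $f'$ and sets $\zeta':=(v',f',(m,c)+f'(\kappa))$.
\item It draws a fresh $\mathbf u'$ and moves to $(s',\zeta',\mathbf u')$.
\end{enumerate}
Since $N$, $q$ and the alphabets are constants, $M'$ has polynomial size.

\textbf{Proof of (i).} A randomized history-dependent policy of $M$ can generate the extra variables itself.

\textbf{Proof of (ii).} Let $\ell$ satisfy all edges. The policy always plays $\ell_i=\ell(u_i)$, so $\kappa=\ell(v')$. After time $0$, it recovers the previous message and cost from its tag as $b-f(\ell(v))$. Together with $s$, these form the history in $M$. It chooses $a$ as the given policy would, and sends the history extended by $a$. This is a Markovian policy of $M'$.

\textbf{Proof of (iii).} Fix a Markovian policy of $M'$ and a pair $(s,\zeta)$. Consider one step with $\mathbf u$ random, and let $Y:=(a,m)$.

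First, $v'$ is almost independent of $Y$. The $u_i$ are independent, and $v'$ is generated from $u_j$ alone. So the mutual information satisfies
\[
I(Y;v')\le\frac1N\sum_{i=1}^NI(Y;u_i)\le\frac{I(Y;\mathbf u)}N\le\frac{\log Q}N.
\]
By Pinsker's inequality, the law of $(Y,v')$ is within $\sqrt{\log Q/(2N)}$ of the product of its marginals.

Second, the key is unpredictable. The edge $e$ is uniform, and $\ell_j$ is conditionally independent of $e$ given $u_j$. Thus the conditional law of $\ell_j$ given $u_j$ is a randomized labeling of $U$. Label each $v$ by its most likely key. Since no labeling satisfies more than a fraction $\xi$ of the edges, $\sum_v\max_k\PP[v'=v,\kappa=k]\le\xi$. Therefore
\begin{equation}\label{eq:guess}
\sum_{y,v}\max_k\PP[Y=y,\,v'=v,\,\kappa=k]\le Q\xi.
\end{equation}

Third, we use the leftover hash argument \citep{ill}. For a law $\mu$ on $\Sigma'$ and a uniform function $f'$,
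\[
\E\sum_{b\in\mathbb Z_q}\big(\mu(f'^{-1}(b))-1/q\big)^2=(1-1/q)\sum_k\mu(k)^2\le\max_k\mu(k).
\]
So the image of $\mu$ under $f'$ has expected total variation distance at most $\frac12\sqrt{q\max_k\mu(k)}$ from uniform. Apply this to the law of $\kappa$ given $(Y,v')$, and average using Jensen's inequality and Eq.~\ref{eq:guess}. Replacing $f'(\kappa)$ by an independent uniform element changes the law of $(Y,v',f',f'(\kappa))$ by at most $\frac12\sqrt{qQ\xi}$.

Given $a$, the pair $(c,s')$ is independent of these variables. Adding $(m,c)$ to an independent uniform element leaves it independent and uniform. Hence, for every $(s,\zeta)$,
\begin{equation}\label{eq:step}
\mathrm{Law}(a,c,s',\zeta'\mid s,\zeta)\ \text{ is within $\delta'$ of }\ \mathrm{Law}(a,c,s'\mid s,\zeta)\otimes\nu.
\end{equation}

Let $\bar\pi(\cdot\mid s)$ be the law of $a$ at $(s,\zeta,\mathbf u)$ for $\zeta\sim\nu$ and random $\mathbf u$. This is a Markovian policy of $M$. Let $h_t$ be the history of states, actions and costs of $M$ up to $s_t$. Given $(h_t,\zeta_t)$, the law of the next step depends only on $(s_t,\zeta_t)$, because the policy is Markovian and $\mathbf u_t$ is fresh. By Eq.~\ref{eq:step} and induction, the law of $(h_t,\zeta_t)$ is within $t\delta'$ of $\mathrm{Law}^{\bar\pi}(h_t)\otimes\nu$, from every start state. Take $t=H$. \qed

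\subsection{Proof of Proposition~\ref{prop:phi}}
Three operations produce new states of $\mathcal T$, without changing $\sigma$ on the old ones.
\begin{itemize}
\item A rational \emph{mixture} of states averages both $x^\sigma$ and $W_y$.
\item A \emph{prefix} cost $c$ turns $x^\sigma$ into $S_cx^\sigma$ and $W_y$ into $W_{y-c}$.
\item A zero-cost \emph{choice} among $T_1,\dots,T_n$ has $W_y=\min_iW_y(T_i)$ for every $y$. Its critic is a convex combination of the $x^\sigma(T_i)$.
\end{itemize}

(i) Monotonicity and nonnegativity are immediate, and the terminal state gives $\Phi_y(0)=0$. The sure cost $\lceil\|x\|_\infty\rceil+R$ has critic at least $x$, which gives the upper bound. Mixtures give midpoint convexity. A locally bounded midpoint convex function is convex and continuous.

(ii) Use a prefix cost, the monotonicity of $S_c$, and Eq.~\ref{eq:W}.

(iii) Let $x^\sigma(T)\ge x$ and $n:=\lceil W_0(T)/\alpha\rceil+1$. Mix $T$, with weight $1/n$, and the terminal state. The result has $v^*\le W_0(T)/(n\alpha)\le1$. Its mean cost under $\sigma$ is at most $\rho K$ by Eq.~\ref{eq:sigma}. So $\|x\|_\infty\le x_0^\sigma(T)\le\rho Kn$. Now use $W_0\le W_y+K$ and take the infimum over $T$.

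(iv) Some $T$ has $x^\sigma(T)\ge x$ and $v^*(T)\le K$. By Eqs.~\ref{eq:cvar} and~\ref{eq:sigma}, $z+\E^\sigma[(\g-z)^+\mid T]/\alpha\le\rho K$ for an integer $z\ge0$. This forces $z\le R$, and $x_z\le x^\sigma_z(T)$.

(v) Fix $\tau>0$. For each $y\in\{0,\dots,K\}$, take states that attain $\Phi_y(x)$ and $\Phi_y(x')$ within $\tau$. Form the choice among all $2(K+1)$ states. Its critic is at least some $x''\in[x,x']$, so $\Phi(x'')\le\min(\Phi(x),\Phi(x'))+\tau\one$. Let $\tau\to0$, using continuity and the compactness of the segment. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{app:greedy}
Two real functions $u,u'$ are \emph{equivalent} if $u(x)\le u(x')\Leftrightarrow u'(x)\le u'(x')$ for all $x,x'$. We use the existence of least concave utility functions, with signs reversed.

\begin{theorem}[\citealp{debreu}]
Let $u$ be a continuous convex function on a convex set $X\subseteq\R^d$. There is a continuous convex function $\phi$, equivalent to $u$, such that every continuous convex function equivalent to $u$ has the form $g\circ\phi$ with $g$ convex on $\phi(X)$.
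\end{theorem}

\textbf{First step: a common index.} Apply this to $u:=\sum_{y=0}^K\Phi_y$ on $\R^d$, and normalize $\phi(0)=0$. Like $u$, the function $\phi$ is nondecreasing and minimal at $0$. It is nonconstant by Proposition~\ref{prop:phi}(iii), so its range is $[0,\infty)$. By Proposition~\ref{prop:chain}, $\Phi_y+\tau u$ is equivalent to $u$ for every $\tau>0$. Letting $\tau\to0$ gives
\[
\Phi_y=g_y\circ\phi\qquad(0\le y\le K),
\]
with each $g_y$ convex and nondecreasing on $[0,\infty)$.

These functions are Lipschitz. Indeed, $g:=\sum_yg_y$ is convex and strictly increasing with $g(0)=0$, so $\phi\le\max(1,u/g(1))$. Thus $\phi$ has at most linear growth, and its subgradients are bounded. Next, $t\mapsto\phi(t\one)$ is convex, nondecreasing and nonconstant, so it grows at least linearly. Since $g_y(\phi(t\one))\le t+d$ for $t\ge0$, each $g_y$ has at most linear growth and hence bounded slopes.

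\textbf{Second step: a finite description.} Fix a rational $\tau>0$. Round all subgradients of $\phi$ down to $\tau\mathbb Z_+^d$, and include the zero vector. This gives finitely many vectors $w_i$. Let $b_i$ be $\sup_{x\ge0}(\langle w_i,x\rangle-\phi(x))$, rounded up to a multiple of $\tau$, and put $\psi(x):=\max_i(\langle w_i,x\rangle-b_i)$. If $w_i$ comes from a subgradient $w$ at $x$, then $b_i\le\langle w,x\rangle-\phi(x)+\tau$. Consequently
\[
0\le\psi(x)\le\phi(x)\le\psi(x)+\tau(1+\|x\|_1)\qquad(x\ge0).
\]
Let $\Psi_y:=g_y\circ\psi$. It is convex and nondecreasing on $\R_+^d$, and every minimizer of $\psi$ over a set also minimizes $\Psi_y$.

Choose $\delta>0$ with $((1+\delta)^{K+1}-1)(1+K)<\alpha$. The Lipschitz bound on $g_y$ and Proposition~\ref{prop:phi}(iii) give $\Phi_y-\Psi_y\le C\tau(1+\Phi_y)$ on $\R^d_+$, with $C$ independent of $\tau$. We may therefore fix $\tau$ so that
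\begin{equation}\label{eq:sand}
\Psi_y\le\Phi_y,\qquad 1+\Phi_y\le(1+\delta)(1+\Psi_y)\qquad\text{on }\R_+^d.
\end{equation}
For $x\ge0$, the function $t\mapsto\Psi_0(x+t\one)$ is convex on $[0,\infty)$ and at most $t+\|x\|_\infty+d$. Its slopes are thus at most $1$. Every critic $x$ satisfies $S_cx\le x+c\one$, so
\begin{equation}\label{eq:zero}
\Psi_0(S_cx)\le\Psi_0(x)+c.
\end{equation}

\textbf{Third step: backward induction.} Let $x(\cdot)$ be the critic of a $\psi$-greedy policy. We show that, for all states $s$ and all $0\le y\le K$,
\begin{equation}\label{eq:inv}
1+\Psi_y(x(s))\le(1+\delta)^y\,(1+W_y(s)).
\end{equation}
At terminal states this holds because $\Psi_y(0)=0$. Otherwise let $a$ attain the minimum for $W_y(s)$ in Eq.~\ref{eq:W}. Greediness and convexity give
\[
\Psi_y(x(s))\le\Psi_y(x(s,a))\le\E[\Psi_y(S_{\tilde c}\,x(\tilde s'))\mid s,a].
\]
It suffices to prove $1+\Psi_y(S_cx(s'))\le(1+\delta)^y(1+W_{y-c}(s'))$ for each outcome $(c,s')$.

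If $c=0$, this is the induction hypothesis. If $y=0$, it follows from that hypothesis, Eq.~\ref{eq:zero} and $W_{-c}=W_0+c$. If $c\ge1$ and $y\ge1$, put $y':=(y-c)^+\le y-1$ and $j:=(c-y)^+$. Then Eq.~\ref{eq:sand}, Proposition~\ref{prop:phi}(ii) and the hypothesis give
\[
1+\Psi_y(S_cx(s'))\le1+\Phi_{y'}(x(s'))+j\le(1+\delta)^{y'+1}(1+W_{y'}(s'))+j\le(1+\delta)^y(1+W_{y-c}(s')).
\]
This proves Eq.~\ref{eq:inv}.

Finally, let $v^*(s)\le K-1$. Some integer $y\ge0$ has $y+W_y(s)/\alpha\le K-1$. By Eqs.~\ref{eq:sand} and~\ref{eq:inv} and the choice of $\delta$,
\[
1+\Phi_y(x(s))\le(1+\delta)^{K+1}(1+W_y(s))<1+W_y(s)+\alpha.
\]
So $y+\Phi_y(x(s))/\alpha<K$. Proposition~\ref{prop:phi}(iv) and Eq.~\ref{eq:cvar} give $\CVaR[\g\mid s]\le\rho K$. \qed

\subsection{Proof of Lemma~\ref{lem:round}}
A policy of $M^\eta$ can be run in $M$ by rounding the observed costs itself. A policy of $M$ can be run in $M^\eta$ by drawing each unrounded cost from its conditional law given the observed transition. Either way, the totals $\g$ and $\g^\eta$ are coupled so that the rounding errors are martingale differences. Rounding a cost $c$ has variance at most $\eta c$. Hence $\E[\g^\eta]=\E[\g]$ and $\E|\g^\eta-\g|\le\sqrt{\eta\E[\g]}$. An optimal policy has mean at most $V$ from each start state, so the Lipschitz property of CVaR proves the first claim.

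A Markovian policy ignores the rounding, so $\E[\g^\eta\mid\g]=\g$. Jensen's inequality in Eq.~\ref{eq:cvar} proves the second claim. \qed

\subsection{Proof of Propositions~\ref{prop:size} and~\ref{prop:var}}
Let $L:=\log(1/\alpha)$. In an acyclic MDP, a randomized Markovian policy is a mixture of deterministic ones. By Eq.~\ref{eq:cvar}, CVaR is concave in the law. So with one start state, lower bounds on CVaR or on a tail probability need only be checked for deterministic policies.

\textbf{A gap at every level.} Let $\beta:=\alpha/(2-\alpha)$, and take rationals $m\in(\beta,1)$ and $B>m/\beta$. The first step costs $B$ with probability $\alpha/2$ and $0$ otherwise. Both outcomes lead to the same state. There the agent either pays $1$, or gambles and loses $m/\beta$ with probability $\beta$. The two deterministic Markovian policies have CVaR $(B+2)/2$ and $(B+m+m/\beta)/2$. Gambling only after the cost $B$ gives $(B+m+1)/2$, which is smaller than both. Thus $\rho_1(\alpha)>1$.

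\textbf{Upper bound.} We use a truncated exponential utility. Scale costs so that $\OH=1$. For $\theta>0$ and $z:=1+L/\theta$, let $u(t):=e^{\theta t}$ on $[0,z]$, continued linearly with slope $\Lambda:=\theta e^{\theta z}$. Then $u(t+c)\le e^{\theta c}u(t)$ and $u(t+c)\le u(t)+\Lambda c$. Build a Markovian policy backward by minimizing $\E[u(\g)\mid s]$ at each state. We claim that
\[
\E[u(\g)\mid s]\le e^{\theta y}(1+\Lambda W_y(s))\qquad(y\ge0).
\]
This holds at terminal states. Elsewhere, compare with an action that attains $W_y(s)$. Apply the induction hypothesis at $(y-c)^+$ to $u(c+t)\le e^{\theta\min(c,y)}(u(t)+\Lambda(c-y)^+)$, where $t$ is the cost from the next state. Averaging over outcomes gives the claim.

Each start state has some $y\le1$ with $W_y(s)\le\alpha$. Since $u(t)\ge\Lambda(t-z)^+$,
\[
\CVaR[\g\mid s]\le z+e^\theta\Big(1+\frac1{\alpha\Lambda}\Big)=1+\frac{L+1}\theta+e^\theta.
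\]
Taking $e^\theta=L/\log^2L$ gives $\rho(\alpha)\le(1+o(1))L/\log L$.

\textbf{The insurance domain.} We need an acyclic random walk with long runs inside every large set, in the spirit of the depth-robust graphs of \citet{egs}. Fix $k\ge2$ and $n:=k2^{k+2}$. The nodes are the strings in $\{0,\dots,n-1\}^n$, and the first node is uniform. A jump picks a uniform position $j$, keeps the earlier digits, adds $1$ to digit $j$, and redraws the later digits uniformly. If digit $j$ was $n-1$, the walk stops instead. Jumps increase the lexicographic order, so the walk is acyclic.

We claim that if a set $A$ has density $\mu\ge1/2$, then the first $k$ nodes exist and lie in $A$ with probability at least $2^{-k-1}$. Let $P$ be the transition operator of the walk with addition modulo $n$. It preserves the uniform law, and the two walks differ within $k$ nodes with probability at most $k/n$. Let $E_j$ be conditional expectation given the first $j$ digits, and let $P_0:=\frac1n\sum_{j=1}^nE_{j-1}$. Then
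\[
(P-P_0)f=\frac1n\sum_{j=1}^n\big((E_j-E_{j-1})f\big)(\cdot+e_j).
\]
The summands are martingale differences and hence orthogonal, so $\|P-P_0\|\le1/n$ in $L^2$.

The operator $D:=\one_AP_0\one_A$ is positive semidefinite, and $\langle\one_A,D\one_A\rangle=\frac1n\sum_j\|E_{j-1}\one_A\|^2\ge\mu^2$. Jensen's inequality for its spectral measure gives $\langle\one_A,D^{k-1}\one_A\rangle\ge\mu^k$. Both $P$ and $P_0$ are contractions, so replacing $P_0$ by $P$ changes this quantity by at most $k/n$. The probability in question is thus at least $2^{-k}-2k/n=2^{-k-1}$.

Now fix rationals $p,\lambda\in(0,1)$. At each node the agent either pays $1$, or gambles and loses $2k$ with probability $p$. The walk then jumps with probability $\lambda$ and otherwise stops. Let $A$ be the set where a deterministic Markovian policy pays. Depending on whether its density is below $1/2$,
\begin{equation}\label{eq:alt}
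\PP[\g\ge2k]\ge p/2\qquad\text{or}\qquad\PP[\g\ge k]\ge\lambda^{k-1}2^{-k-1}.
\end{equation}
The history-dependent policy that pays only at the first node has
\begin{equation}\label{eq:hd}
\PP[\g>1]\le\frac{p\lambda}{1-\lambda},\qquad\E[(\g-1)^+]\le\frac{2kp\lambda}{1-\lambda}.
\end{equation}

\textbf{Lower bound for CVaR.} Fix $\epsilon\in(0,1)$. Take $p=\alpha$, $k=\lfloor(1-\epsilon)L/\log L\rfloor$ and $\lambda=1/(k\lceil\log k\rceil)$. For small $\alpha$, $\lambda^{k-1}2^{-k-1}=e^{-(1+o(1))k\log k}\ge\alpha$. Either case of Eq.~\ref{eq:alt} then gives $\CVaR\ge k$, while Eq.~\ref{eq:hd} gives $\OH\le1+o(1)$. As $\epsilon$ is arbitrary, Proposition~\ref{prop:size} follows.

\textbf{Hardness for VaR.} Take $k>r$, $\lambda=1/4$ and $p=\min(\alpha,\lambda^{k-1}2^{-k})$. Prepend a step that charges $k$ and stops with probability $q:=(\alpha-p/3)/(1-p/3)$. By Eq.~\ref{eq:hd}, some policy has $\PP[\g>1]\le\alpha$. By Eq.~\ref{eq:alt}, every Markovian policy has $\PP[\g\ge k]\ge\alpha+(1-q)p/6$.

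Apply Theorem~\ref{thm:hide} with $\delta<(1-q)p/6$. Each tail probability is minimized by a deterministic history-dependent policy, so the same holds for VaR. In the satisfiable case, a deterministic Markovian policy of $M'$ is therefore optimal in $\Pi_{\mathcal{HD}}$, with $\VaR\le1$. In the unsatisfiable case, every Markovian policy has $\VaR\ge k>r$. Evaluating the output of an $r$-approximation separates the two cases. \qed

\section{Full Algorithm}
For fixed $\alpha$ and $r>\rho(\alpha)$, the constants $\epsilon$ and $K$ come from Eq.~\ref{eq:par}, and $\psi$ comes from Theorem~\ref{thm:greedy}.
\begin{enumerate}
\item Solve the risk-neutral problem to obtain $m=\max_{s\in\mathcal S_0}W_0(s)$. If $m=0$, return its policy.
\item Solve Eq.~\ref{eq:W} in $M^{\eta_0}$ with $\eta_0=\epsilon^2\alpha^3m/4$. Set $B=\OH(M^{\eta_0})+\epsilon m/2$.
\item Set $\eta=(1+\epsilon)B/(K-1)$. Form $M^\eta$ by splitting each outcome into its two roundings, and express costs in units of $\eta$.
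\item Run Eq.~\ref{eq:greedy} in reverse topological order and return $\pi$.
\end{enumerate}

\end{document}
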